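# Optimal Recovery of Low-Rank Tensor Functions Beyond Meshgrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor functions describe multi-dimensional data through two priors, bounded rank and smoothness, and can be fitted to samples that lie on no grid. We determine how much accuracy the first prior adds to the second. For $\alpha$-Hölder functions of $d$ variables with bounded function rank, the optimal $L_p$ error from $n$ preassigned samples has order $n^{-(\alpha+s)/d}$ with $s=(d-1)\min\{\alpha,1/p\}$, up to a logarithm when $\alpha p=1$. On a meshgrid the gain $s$ is zero, while jittering the meshgrid gives the full gain. We also find the dependence on the rank up to a logarithm, and attain the optimal exponent in almost linear time from a nonadaptive design. With independent uniform points, the algorithm gains $\min\{\alpha,(d-1)/p\}$. This is optimal when $\alpha p\ge d-1$, and any improvement in polynomial time would break the square-root barrier of noiseless tensor completion. No incoherence, condition number or bound on the factors is assumed. In particular, for Lipschitz data in three dimensions, low rank improves the optimal root mean square error from $n^{-1/3}$ to $n^{-2/3}$.

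**Index Terms:** Tensor factorization, optimal recovery, scattered data, tensor completion.

## 1 Introduction

Images, videos and response surfaces can be viewed as samples of a function of a few coordinates. Recovering that function requires prior information, and low rank and smoothness are two common choices. The low-rank tensor function representation (LRTFR) of Luo, Zhao, Li, Ng and Meng [1] combines them. That work defines the rank of a function, proves a Tucker-type factorization, and shows that its neural parameterization is Lipschitz. Its experiments show good recovery on and beyond meshgrid, and related methods are surveyed in [2]. However, the theorems of [1] describe the representation and do not bound the recovery error.

With $\alpha$-Hölder smoothness alone, the optimal error from $n$ values has order $n^{-\alpha/d}$ [3]. A low-rank function is built from univariate factors, so one may hope for the univariate rate $n^{-\alpha}$. But such a function can contain weak, oscillating components concentrated near a few lines. Tensor completion theory usually excludes these through incoherence and conditioning assumptions, which the two priors do not provide. This leaves a basic question: *from rank and smoothness alone, how accurately can a function be recovered, where should it be sampled, and can the recovery be fast?*

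To state the answer, write the worst-case $L_p$ error at fixed rank as $n^{-(\alpha+s)/d+o(1)}$. The *gain* $s$ is the number of extra derivatives that low rank is worth.

| Sample points | Optimal gain | Gain attained efficiently |
|---|---|---|
| Full meshgrid | $0$ | $0$ |
| Independent uniform points | $(d-1)\min\{\alpha,1/p\}$ | $\min\{\alpha,(d-1)/p\}$ |
| Best nonadaptive design | $(d-1)\min\{\alpha,1/p\}$ | the optimal gain |
| Adaptive random queries | $\min\{(d-1)\alpha,d/p\}$ | the optimal gain |

The contributions are as follows.

**(i)** We determine the optimal error jointly in the sample size and the rank, up to logarithms (Theorem 1). The upper bound holds for every smooth low-rank fit, and therefore applies to a trained LRTFR.

**(ii)** We give an almost linear time algorithm that attains the optimal exponent for all $d$, $\alpha$ and $p$ (Theorem 2). It is stable under bounded noise and approximate low rank.

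**(iii)** For independent points, we show that the computational barrier of tensor completion has no effect on the exponent when $\alpha p\ge d-1$. In the remaining range, a better exponent would break that barrier (Theorem 3).

**(iv)** We determine the additional gain from adaptive sampling (Theorem 4).

### 1.1 Related Work

#### 1.1.1 Recovery of Low-Rank Functions

Bachmayr, Dahmen, DeVore and Grasedyck [4] recover rank-one functions at the univariate rate in the uniform norm. The dependence on $d$ is studied in [5], [6]. These works bound the smoothness of each factor, which is a stronger prior than smoothness of the function; see Sec. 3.2. Statistical rates for smooth tensor models with random noise appear in [7], [8]. Eigel, Schneider and Trunschke [9] analyze least squares on low-rank classes through a restricted isometry property. To our knowledge, the optimal sampling rate under rank and Hölder bounds alone has not been determined. A related phenomenon, that product grids are suboptimal for a nonlinear class, was shown for convex functions in [10].

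#### 1.1.2 Efficient Tensor Completion

Efficient methods complete a tensor with $M^d$ entries from about $M^{d/2}$ uniform samples under incoherence assumptions [11]–[13]. Barak and Moitra [11] give evidence that this is necessary in the noisy case. The wedge sampling of Luo, Ma, Stephan and Zhu [14] reduces the number to nearly $M$ for incoherent, well-conditioned tensors. Our paired design is its continuous version, and our spectral step follows [12], [14].

Kelner, Li, Liu, Sidford and Tian [15] complete an arbitrary low-rank matrix on most rows and columns. We borrow three of their ideas: large entries are confined to few slices, such slices can be dropped, and a few large steps keep rank growth under control. Our algorithm locates these slices in a tensor by a vertex cover and restarts on the deleted boxes. This gives the small exceptional sets needed for optimal $L_p$ rates.

## 2 Main Results

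### 2.1 Preliminaries

We write $\mathbf x$, $\mathbf X$ and $\mathcal X$ for vectors, matrices and tensors, $\mathbf X^{(i)}$ for the mode-$i$ unfolding, and $\times_i$ for the mode-$i$ product. A tensor has Tucker rank at most $r$ if all its mode unfoldings have rank at most $r$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_\infty$ is the largest absolute entry or the supremum. Let $\mu$ be Lebesgue measure on $[0,1]^d$ and $[k]=\{1,\dots,k\}$.

Fix $d\ge2$ and $\alpha>0$, and put $\ell=\lceil\alpha\rceil$. "With high probability" (w.h.p.) means with probability at least $1-n^{-A}$, for any constant $A$ fixed in advance. The constants $c,C>0$ depend only on $d,\alpha,A$ and may change from line to line. Further dependence is shown by subscripts. We assume $n\ge C$. Running time counts exact real arithmetic operations and random draws.

**Definition 1.** Following [1], a function on a product set has *F-rank at most $r$* if its values on every finite product grid form a tensor of Tucker rank at most $r$. Let $\mathbb H$ consist of the functions on $[0,1]^d$ whose partial derivatives of order at most $\ell-1$ are bounded by $1$, and whose derivatives of order $\ell-1$ are $(\alpha-\ell+1)$-Hölder with constant $1$. Set
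$$\mathbb F_r=\{f\in\mathbb H: f\text{ has F-rank at most }r\}.$$

**Definition 2.** We consider four nonadaptive designs.

- A *meshgrid* is a fixed product of $d$ finite sets, with at most $n$ points in total.
- The *jittered* design has $n=k^d$ independent points, one uniform in each cell of the grid of side $1/k$.
- The *independent* design has $n$ independent uniform points.
- The *paired* design has $\lfloor n/(d+1)\rfloor$ independent groups $(\mathbf x,\mathbf x^1,\dots,\mathbf x^d)$. The base point $\mathbf x$ is uniform, and $\mathbf x^i$ is obtained by redrawing its $i$-th coordinate uniformly.

In the independent design, every point counts as a base point. We use the following standard facts.

**(F1) Interpolation.** Divide $[0,1]$ into $m$ equal intervals. Let $V_m$ consist of the functions that are polynomials of degree less than $\ell$ in each variable on each of the $m^d$ cells. Let $I_m$ be interpolation onto $V_m$ at the nodes $\{(j-\frac12)/(\ell m):j\in[\ell m]\}^d$. Then $\|I_mf\|_\infty\le C\max_{\rm nodes}|f|$, and $\|f-I_mf\|_\infty\le Cm^{-\alpha}$ for $f\in\mathbb H$. Since $I_m$ acts mode by mode, it does not increase F-rank. On $V_m$, F-rank is the Tucker rank of the coefficient tensor in any product basis.

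**(F2) Norming sets.** There is an integer $K\le C$ with the following property. Divide a cube of side $\omega$ into $K^d$ equal subcubes and choose a point $\mathbf x_s$ in each. By Markov's polynomial inequality, a polynomial of degree less than $\ell$ is bounded on the cube by twice its largest absolute value at these points. Taylor's theorem then gives
$$\sup_{\rm cube}|g|\le2\max_s|g(\mathbf x_s)|+C\omega^\alpha\qquad(g\in\mathbb H).$$
Likewise, the least-squares polynomial fit to these values, perturbed by at most $\eta$, is within $C(\omega^\alpha+\eta)$ of $g$ on the cube.

**(F3) Remez inequality.** A polynomial of degree less than $\ell$ that is bounded by $1$ on half of an interval, in measure, is bounded by $C$ on the interval.

**(F4) Maximum volume** (cf. [16]). A finite family of vectors of rank at most $q$ contains at most $q$ members that represent every member with coefficients in $[-1,1]$. This is Cramer's rule for a basis of maximum volume. Applied to the rows of a basis matrix, it shows that a subspace of $\mathbb R^M$ of dimension at most $q$ is the range of a projection of $\ell_\infty$ operator norm at most $q$.

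**(F5) Bump arrays.** Fix a piecewise polynomial $\psi\in C^\ell(\mathbb R)$ supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]$. For a tensor $\mathcal T$ indexed by $[M]^d$, put
$$f_{\mathcal T}(\mathbf x)=c_0M^{-\alpha}\sum_{\mathbf j}\mathcal T_{\mathbf j}\prod_{i=1}^d\psi(Mx_i-j_i+1).$$
For a small constant $c_0$, we have $f_{\mathcal T}\in\mathbb F_r$ whenever $\|\mathcal T\|_\infty\le1$ and $\mathcal T$ has Tucker rank at most $r$.

### 2.2 The Optimal Recovery Rate

Let $\mu_n$ be the empirical measure of the sample points and $\|\cdot\|_{p,n}$ the $L_p(\mu_n)$ norm. Define
$$e_p(n,r)=\Big(\frac rn\Big)^{\alpha}+n^{-\alpha/d}\Big(\frac{rn^{1/d}+r^d}{n}\Big)^{1/p}.$$

**Theorem 1** (Optimal rate; proof in Sec. 5). *Let $1\le p\le\infty$ and $1\le r\le n^{1/d}$.*

**(i)** *For every nonadaptive design of $n$ points, deterministic or random, and every estimator using the exact values at these points,*
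$$\sup_{f\in\mathbb F_r}\mathbb E\|\hat f-f\|_p\ge c\,e_p(n,r).$$
*For a meshgrid, the left side is at least $cn^{-\alpha/d}$.*

**(ii)** *For the jittered design, w.h.p., simultaneously for all $f,f'\in\mathbb F_r$,*
$$\|f-f'\|_p\le C_p\|f-f'\|_{p,n}+C_p\lambda^{1/p}e_p(n,r).\tag{1}$$
*Here $\lambda=\log(2r)$ if $\alpha p\ne1$, and $\lambda=\log(2r)\log n$ if $\alpha p=1$. For the independent design, (1) holds with its right side multiplied by $(\log n)^{1+\alpha}$.*

Thus any interpolant in $\mathbb F_r$ is nearly optimal. For fixed $r$,
$$e_p(n,r)\asymp n^{-(\alpha+s_*)/d},\qquad s_*=(d-1)\min\{\alpha,1/p\}.$$

**Remark 1.** The univariate exponent is reached exactly when $\alpha p\le1$, and low rank gives no gain in the uniform norm. Inequality (4) below explains this. At fixed rank, an interpolant has error $O(m^{-\alpha})$ outside a set of measure $O(m/n)$, for every $m\ge n^{1/d}$. It is therefore accurate to $O(n^{-\alpha})$ on 99% of the domain. When $\alpha p>1$, the worst-case error comes from tubes of width $n^{-1/d}$ in which the data cannot resolve the function.

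Rescaling (1) gives a guarantee in the setting of [1].

**Corollary 1.** *Let $d=3$, $r\le n^{1/3}$, and use the jittered design. W.h.p. the following holds for every target $f$ and every fitted LRTFR $f'$. If both have F-rank at most $r$, and $\rho$ bounds their uniform norms and Lipschitz constants, then*
$$\|f-f'\|_2\le C\|f-f'\|_{2,n}+C\rho\sqrt{\log(2r)}\,\big(r^{1/2}n^{-2/3}+r^{3/2}n^{-5/6}\big).$$

### 2.3 Recovery in Almost Linear Time

Theorem 1 does not say how to find a low-rank fit. The next result attains its exponent efficiently. Put
$$\Gamma=r^C\exp\big(C(\log n)^{2/3}\big)=r^Cn^{o(1)},\qquad s_{\rm ind}=\min\{\alpha,(d-1)/p\}.$$

**Theorem 2** (Fast recovery; proof in Sec. 7). *Let $0\le\eta\le1$. Suppose that $f\in\mathbb H$ is within uniform distance $\eta$ of a function of F-rank at most $r$, and that the data are values of a fixed measurable function $y$ with $\|y-f\|_\infty\le\eta$. Given $\alpha,r,\eta$, a randomized algorithm running in time $\Gamma n$ returns a function $\hat f$ that can be evaluated in time $\Gamma$ per point. W.h.p., simultaneously for all $1\le p\le\infty$:*

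**(i)** *with the paired design, $\|\hat f-f\|_p\le\Gamma\big(n^{-(\alpha+s_*)/d}+\eta\big)$;*

**(ii)** *with the independent design, $\|\hat f-f\|_p\le\Gamma\big(n^{-(\alpha+s_{\rm ind})/d}+\eta\big)$.*

After clipping $\hat f$ to $[-1,1]$, these bounds also hold in expectation. We have $s_{\rm ind}=s_*$ exactly when $d=2$ or $\alpha p\ge d-1$. The case $(d,\alpha,p)=(3,1,2)$ of Corollary 1 lies on this boundary. There, independent exact samples give error $n^{-2/3+o(1)}$ in time $n^{1+o(1)}$ at fixed rank.

The main step concerns a single resolution $m$. Define
$$v(m)=\frac mn\quad\text{(paired)},\qquad v(m)=\frac mn+\frac{m^d}{n^2}\quad\text{(independent)}.$$

**Proposition 1** (Proof in Sec. 6). *Let $m\le n$, and let $g\in V_m$ have F-rank at most $r$ and $\|g\|_\infty\le1$. Suppose $\|y-g\|_\infty\le\eta$, where $\eta\ge n^{-\alpha}$. In time $\Gamma n$ one can compute $\hat g$, evaluable in time $\Gamma$, such that w.h.p.*
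$$\mu\{|\hat g-g|>\Gamma\eta\}\le\Gamma v(m).$$

**Remark 2.** The term $m^d/n^2$ is the square of the usual ratio $m^{d/2}/n$ in tensor completion. The square is needed. With the unsquared ratio, the argument of Sec. 7 would give only $n^{-7/12}$ for $(d,\alpha,p)=(3,1,2)$.

### 2.4 The Computational Barrier for Independent Points

**Theorem 3.** *Fix $d\ge3$, $r$ and $\kappa>0$. Suppose that a polynomial-time estimator using $n$ independent exact samples satisfies*
$$\sup_{f\in\mathbb F_r}\mathbb E\|\hat f-f\|_1=O(n^{-(2\alpha+\kappa)/d}).$$
*Then, for some $\beta=\beta(d,\alpha,\kappa)>0$, every tensor in $[-1,1]^{M\times\cdots\times M}$ of Tucker rank at most $r$ can be completed in polynomial time from $O(M^{d/2-\beta})$ independent uniform exact entries, with expected mean absolute error $o(1)$.*

*Proof.* Take $n=\lceil M^{d/(2+\kappa/(2\alpha))}\rceil$. A uniform entry of $\mathcal T$, together with a uniform point of its cell, gives a uniform exact sample of $f_{\mathcal T}$. Run the estimator on these samples. Estimate each entry by $c_0^{-1}M^\alpha\hat f(\mathbf x)$, where $\mathbf x$ is uniform in the concentric cube of half the side of its cell. The expected mean absolute error is at most
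$$CM^\alpha\,\mathbb E\|\hat f-f_{\mathcal T}\|_1=O(n^{-\kappa/(2d)}).\qquad\square$$

Consider the hypothesis that, for every $\beta>0$, such completion is impossible for some fixed $r$. It is a noiseless analogue of the conjecture in [11], and we do not prove it. The freedom to choose $r$ matters, since rank one admits algebraic methods [17]. Under this hypothesis, Theorems 1–3 show that $s_{\rm ind}=\min\{\alpha,s_*\}$ is the best gain attainable in polynomial time for all fixed ranks. A gap between the statistical and computational exponents then occurs exactly when $d\ge3$ and $\alpha p<d-1$.

## 3 Discussions

### 3.1 Influences of Adaptive Sampling

In hyperparameter optimization, one of the applications in [1], each query may depend on earlier answers. An existing exact learning algorithm gives the optimal gain in this case.

**Theorem 4.** *For fixed $r$, the smallest worst-case expected $L_p$ error on $\mathbb F_r$ of a randomized algorithm with $n$ adaptive exact queries is*
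$$n^{-\alpha}+n^{-\alpha/d-1/p},$$
*up to a factor $C_r(\log n)^{1/p}$. The upper bound is attained in polynomial time.*

*Proof.* For the lower bound, use (F5). First take $M=2n$, and let $\mathcal T$ equal an independent random sign on each mode-1 slice. At least half of the slices are never queried, and their signs remain unbiased given the answers. This forces error $cn^{-\alpha}$.

Next take $M=\lceil(2n)^{1/d}\rceil$, and give one uniformly chosen entry a random sign, with all other entries zero. With probability at least $1/2$, its cell is missed by the queries that the algorithm makes on the zero function. This forces error $cM^{-\alpha-d/p}$.

For the upper bound, take $m=\lfloor c_rn\rfloor$. Regard the node tensor in (F1) as a function on words over the alphabet $[\ell m]$, equal to zero on words of length other than $d$. Its Hankel matrix has rank at most $r'=(d+1)r^d$. The algorithm of Beimel et al. [18] learns such a function exactly in polynomial time. When counterexamples have length $d$, it uses at most $r'+1$ equivalence queries and $O((\ell m+\log d)r'^2)$ value queries.

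Replace each equivalence query by a test at $\lfloor c_rn\rfloor$ fresh uniform nodes, and stop when no counterexample is found. For small $c_r$, this uses at most $n/2$ values. W.h.p. the final hypothesis is wrong on a fraction at most $C_r\log n/n$ of the nodes. Its interpolant therefore has error $C_rn^{-\alpha}$ outside a set of measure $C_r\log n/n$. Use the remaining queries on a meshgrid to obtain a band of width $Cn^{-\alpha/d}$ containing $f$, and clip the interpolant to this band. $\square$

### 3.2 Influences of the Smoothness Assumption

The class $\mathbb F_r$ constrains the function itself. It allows a bump of width $1/M$ and height of order $M^{-\alpha}$. If every factor has bounded Hölder norm, as in [4]–[6], such a bump has height $O(M^{-d\alpha})$. That assumption implies mixed smoothness, and our lower bounds do not apply to it. The same is true of a family of LRTFR networks with uniformly bounded weights. The upper bounds apply in both cases.

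### 3.3 Limitations

The algorithm of Theorem 2 is spectral and combinatorial, and we make no claim about the convergence of gradient training. The factor $\Gamma$ is large, and the algorithm has not been tested numerically. Noise is treated as a bounded perturbation, so random noise is not averaged out.

## 4 Conclusions

With preassigned samples, low rank is worth $(d-1)\min\{\alpha,1/p\}$ extra derivatives. None of this gain is available from a full meshgrid, and all of it is available in almost linear time from paired random points. Independent points also give the full gain efficiently when $\alpha p\ge d-1$, which includes Lipschitz data in three dimensions under squared loss. Whether gradient training of LRTFR reaches these rates remains open.

## 5 Proof of Theorem 1

### 5.1 Proof of Theorem 1 (i)

We use random bumps, in the manner of Bakhvalov (see [3]). Suppose that $[M]^d$ contains $\nu$ disjoint blocks, each occupying a fraction $w\le1/(2n)$ of the entries. Suppose also that every linear combination of their indicators has Tucker rank at most $r$.

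Give the blocks independent random signs, and apply an independent uniform cyclic shift to each index. The resulting tensor satisfies $f_{\mathcal T}\in\mathbb F_r$. A given point lies in the cells of the blocks with probability at most $\nu w$. Hence the number $\nu_0$ of blocks containing no sample satisfies $\mathbb E\nu_0\ge\nu/2$.

Reversing the signs of those $\nu_0$ blocks preserves both the data and the distribution of $\mathcal T$. By the triangle inequality, and since $u^{1/p}\ge u$ on $[0,1]$,
$$\mathbb E\|\hat f-f_{\mathcal T}\|_p\ge cM^{-\alpha}\,\mathbb E(\nu_0w)^{1/p}\ge\tfrac c2M^{-\alpha}(\nu w)^{1/p}.\tag{2}$$
For $p=\infty$ we read $0^{1/p}$ as $0$. Apply (2) to three systems of blocks.

1. Take $M=\lceil(2n)^{1/d}\rceil$ and the singletons in $[r]^d$. This gives $cn^{-\alpha/d}(r^d/n)^{1/p}$.
2. Take the same $M$ and the singletons $(j,l,\dots,l)$ with $j\in[M]$ and $l\in[r]$. Every combination is a sum of $r$ rank-one tensors. This gives $cn^{-\alpha/d}(rn^{1/d}/n)^{1/p}$.
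3. Take $M=r\lceil2n/r^2\rceil\le3n/r$, and split $[M]$ into $r$ equal sets $J_l$. Use the blocks $\{j\}\times J_l\times[M]^{d-2}$. Again every combination is a sum of $r$ rank-one tensors. Here $w=1/(rM)$ and $\nu w=1$, which gives $c(r/n)^\alpha$.

The largest of these bounds is at least $c\,e_p(n,r)$.

A meshgrid has at most $n^{1/d}$ nodes in some coordinate. With $M=\lceil2n^{1/d}\rceil$, at least half of the open slabs in that direction contain no sample. Let $\mathcal T$ be the indicator of the corresponding slices. The functions $\pm f_{\mathcal T}\in\mathbb F_1$ vanish on the meshgrid and have $L_p$ norm at least $cn^{-\alpha/d}$. $\square$

### 5.2 Proof of Theorem 1 (ii)

Part 1 bounds the entropy of $\mathbb F_r$. Part 2 compares true and empirical level sets by a covering argument of the type used for margin bounds [19]. Part 3 integrates over the levels.

#### Part 1. Entropy in the Uniform Norm

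**Lemma 1.** *For all $r\ge1$ and $0<t\le1$, the class $\mathbb F_r$ has a uniform $t$-net whose cardinality has logarithm at most $C(rt^{-1/\alpha}+r^d)\log(2r)$.*

*Proof.* Let $m=\lceil t^{-1/\alpha}\rceil$ and $\theta=t/(2dr^{d+1})$. By (F1), and after rescaling $t$, it suffices to cover the node tensors $\mathcal T$ of functions in $\mathbb F_r$ to accuracy $2t$.

A fiber of $\mathcal T$ has entries in $[-1,1]$ and $\ell$-th differences bounded by $Cm^{-\alpha}\le Ct$. Round its entries toward zero to multiples of $\theta$. The result is determined by its first $\ell$ entries and its $\ell$-th differences. The number of possible rounded fibers is therefore at most
$$(3/\theta)^\ell(Ct/\theta)^{\ell m}\le\exp(Cm\log(2r)).$$

In each mode $i$, choose at most $r$ fibers by (F4), round them, and let $U_i$ be the span of the rounded vectors. There are at most $\exp(Crm\log(2r))$ possible tuples $(U_1,\dots,U_d)$. Every mode-$i$ fiber is within $r\theta$ of $U_i$.

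Let $\mathbf P_i$ be a projection onto $U_i$ of $\ell_\infty$ operator norm at most $r$. Then $\|\mathcal T-\mathcal T\times_i\mathbf P_i\|_\infty\le(1+r)r\theta$. Telescoping gives
$$\|\mathcal T-\mathcal T\times_1\mathbf P_1\cdots\times_d\mathbf P_d\|_\infty\le2dr^{d+1}\theta=t.$$
The ball of radius $2$ in $U_1\otimes\cdots\otimes U_d$ has a $t$-net of size at most $(5/t)^{r^d}$. Finally, $\log m\le d\log r+m/r^d$, so
$$r^d\log(5/t)\le C(r^d\log(2r)+m).\qquad\square$$

#### Part 2. Comparison of Level Sets

Let $g=(f-f')/2\in\mathbb F_{2r}$. Put $k=n^{1/d}$ for the jittered design and $k=\lfloor(n/(C\log n))^{1/d}\rfloor$ for the independent design. W.h.p. every cell of side $1/k$ contains a sample. Set $t_0=Ck^{-\alpha}$ with $C$ large, so that $t_0\le1$ for large $n$.

Consider the cubes formed by $K^d$ adjacent cells. They cover the domain, and each cell belongs to at most $K^d$ of them. If $|g|>t\ge t_0$ somewhere on such a cube, then (F2) shows that it contains a sample with $|g|>t/4$. Hence
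$$\mu\{|g|>t\}\le Cnk^{-d}\,\mu_n\{|g|>t/4\}\qquad(t\ge t_0).\tag{3}$$

For $t=2^{-j}t_0$ with $j\ge0$, take a $(t/4)$-net of $\mathbb F_{2r}$ with at most $e^{H(t)}$ elements, where
$$H(t)=C(rt^{-1/\alpha}+r^d)\log(2r).$$
For a net element $u$, put $E_u=\{|u|>3t/4\}$. In both designs, $n\mu_n(E_u)$ is a sum of independent indicators with total mean $n\mu(E_u)$. The Chernoff bound gives
$$\mathbb P\{\mu_n(E_u)<\mu(E_u)/2\}\le e^{-n\mu(E_u)/8}.$$
Thus, except with probability $e^{-H(t)}$, every net element satisfies $\mu(E_u)\le2\mu_n(E_u)+16H(t)/n$. Since $H(2^{-j}t_0)\ge c2^{j/\alpha}k$, this holds for all $j$ simultaneously w.h.p.

If $\|g-u\|_\infty\le t/4$, then $\{|g|>t\}\subset E_u\subset\{|g|>t/2\}$. Rounding a general $t$ down to a dyadic level yields
$$\mu\{|g|>t\}\le2\mu_n\{|g|>t/4\}+\min\{1,CH(t)/n\}\qquad(0<t\le t_0).\tag{4}$$

#### Part 3. Integration

For $p=\infty$, the claim follows from (3). Otherwise, integrate (3) and (4) against $pt^{p-1}\,dt$:
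$$\|g\|_p^p\le C_pnk^{-d}\|g\|_{p,n}^p+C_p\log(2r)\left[\frac{r^dt_0^p}{n}+\int_0^{t_0}t^{p-1}\min\Big\{1,\frac{rt^{-1/\alpha}}n\Big\}dt\right].$$
Split the integral at $t_1=(r/n)^\alpha\le t_0$. It is at most
$$C_p\Big(t_1^p+\frac rn\,t_0^{p-1/\alpha}\Big),$$
with an additional factor $\log n$ when $\alpha p=1$. Substituting the two choices of $k$ proves both claims. $\square$

## 6 Proof of Proposition 1

Part 1 fixes the tools and parameters. Part 2 shows that rare large values of a low-rank function lie in few slices. Part 3 gives a spectral estimate on an arbitrary product set. Part 4 combines these in a recursion.

### Part 1. Tools and Parameters

We use three published results.

**(T1) Matrix Bernstein inequality [20].** Let $\mathbf X$ be a random matrix with dimensions at most $n^C$. Suppose that $\|\mathbf X\|\le U$ and that $\|\mathbb E\mathbf X\mathbf X^T\|$ and $\|\mathbb E\mathbf X^T\mathbf X\|$ are at most $\sigma^2$. W.h.p. the mean of $N$ independent copies is within $C\log n\,(\sigma/\sqrt N+U/N)$ of $\mathbb E\mathbf X$.

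**(T2) Randomized range finder [21, Theorems 9.2 and 10.5].** Let $\mathbf G$ be a square matrix of size at most $n^C$, and let $q\ge2$. Using $O(q\log n)$ products of $\mathbf G$ or $\mathbf G^T$ with vectors, followed by orthogonalization, one finds an orthogonal projector $\mathbf P$ of rank at most $q+2$ such that w.h.p.
$$\|(\mathbf I-\mathbf P)\mathbf G\|\le2\sigma_{q+1}(\mathbf G).$$
Indeed, after $j$ power iterations the cited results bound the $(2j+1)$-th moment of the left side by $n^C\sigma_{q+1}(\mathbf G)^{2j+1}$. Markov's inequality with $j=O(\log n)$ gives the claim. For size at most $q+2$, take $\mathbf P=\mathbf I$.

**(T3) Vertex cover [22].** In a vertex-weighted hypergraph with edges of size $d$, a vertex cover of at most $d$ times the minimum weight can be found in linear time.

A *box* is a set $B=B_1\times\cdots\times B_d$, where $B_i$ is a union of $k_i\ge1$ of the $m$ intervals, not necessarily adjacent. Let $\mu_B$ be the uniform probability measure on $B$, and $V(B)$ the restriction of $V_m$ to $B$. The *loss* of a sub-box $B'$ is $\sum_i(1-k_i'/k_i)$. It is at least $\mu_B(B\setminus B')$.

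Set
$$\Lambda=\big\lceil r^de^{(\log n)^{2/3}}\big\rceil,\qquad\varepsilon=\Lambda^{-3d-8},\qquad\delta=(\varepsilon/\Lambda)^{2d},\qquad v_0=\Lambda^8\delta^{-1}v(m).$$
If $v_0>1$, the proposition is trivial. We may therefore assume $v_0\le1$, and hence $\Lambda\le n$. The number $\Lambda$ exceeds any fixed power of $\log n$, and $\Gamma$ absorbs any fixed power of $\Lambda$. Every rank bound $q$ used below satisfies
$$q\ge2,\qquad C(q+2)^d\le\Lambda,\tag{5}$$
for a sufficiently large $C$, as we verify in Part 4.

For a box with $\mu(B)\ge v_0$, put
$$D_i=\ell k_i,\qquad D=\prod_iD_i=(\ell m)^d\mu(B),\qquad N=\lfloor n\mu(B)/\Lambda^2\rfloor.$$
The definition of $v_0$ gives
$$N\ge\Lambda^2m/\delta,\qquad\text{and, for the independent design,}\quad N\ge\Lambda^2\varepsilon^{-2}\sqrt D.\tag{6}$$
For the second inequality, use $n\mu(B)/\sqrt{m^d\mu(B)}\ge\Lambda^4\delta^{-1/2}\ge\Lambda^6\varepsilon^{-2}$.

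Split the points, or the groups in the paired design, into $\Lambda$ equal batches, each with four equal parts. Discard any remainder. Suppose $B$ is chosen independently of a batch. By the Chernoff bound, w.h.p. each part has at least $N$ base points in $B$. The first $N$ of these are independent with law $\mu_B$.

In the paired design, both $\mathbf x$ and $\mathbf x^i$ lie in $B$ with probability $\mu(B)k_i/m$. So w.h.p. the first part also contains $N_i=\lceil Nk_i/m\rceil$ such pairs. In each, $\mathbf x$ has law $\mu_B$ and the redrawn coordinate is independent and uniform on $B_i$.

### Part 2. Large Values Lie in Few Slices

**Lemma 2.** *Let $R\in V(B)$ have F-rank at most $q$, where $q$ satisfies (5), and let $0<\gamma<1$. If $\mu_B\{|R|>t\}\le(\gamma/\Lambda)^d$, then $|R|\le\Lambda t/2$ on a sub-box of loss at most $\gamma$.*

*Proof.* Factor the coefficient tensor to write
$$R(\mathbf x)=\mathcal C\times_1\mathbf u_1(x_1)\cdots\times_d\mathbf u_d(x_d),\qquad\mathbf u_i:B_i\to\mathbb R^q.$$
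Draw $S=\lfloor6dq/\gamma\rfloor$ independent uniform points in each $B_i$. Call $\xi\in B_i$ *covered* if $\mathbf u_i(\xi)$ is a combination of the $S$ sampled vectors with coefficients of $\ell_1$-norm at most $q$.

By (F4), among any $S+1$ vectors in $\mathbb R^q$, at most $q$ fail to be covered by the others. By exchangeability, the expected uncovered fraction of $B_i$ is at most $q/(S+1)$. Hence the uncovered fractions sum to at most $\gamma/2$ with probability at least $2/3$.

Each point of the sampled product grid has law $\mu_B$. The probability that $|R|>t$ somewhere on this grid is thus at most $S^d(\gamma/\Lambda)^d\le1/2$. Fix a draw for which the uncovered fractions sum to at most $\gamma/2$ and $|R|\le t$ on the grid. Multilinearity gives $|R|\le q^dt$ on the product of the covered sets.

Keep the intervals that are at least half covered. The resulting sub-box has loss at most $\gamma$. Applying (F3) in each variable gives $|R|\le Cq^dt\le\Lambda t/2$ on it. $\square$

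### Part 3. A Spectral Estimate on a Box

**Lemma 3.** *Let $\mu(B)\ge v_0$, let $q$ satisfy (5), and fix a function $z:B\to[-1,1]$. Suppose that $\|z-h\|_{L_2(\mu_B)}\le\varepsilon$ for some $h\in V(B)$ with F-rank at most $q$ and $\|h\|_\infty\le1$. From the values of $z$ on the first three parts of a fresh batch, one computes in time $\Lambda^Cn$ a function $\hat h\in V(B)$ of F-rank at most $q+2$ such that w.h.p.*
$$\|\hat h-h\|_{L_2(\mu_B)}^2\le\Lambda\varepsilon.$$

*Proof.* Let $\boldsymbol\phi_i:B_i\to\mathbb R^{D_i}$ list the piecewise Legendre polynomials, orthonormal for the uniform probability measure on $B_i$. At each point, this vector has at most $\ell$ nonzero entries and squared norm at most $CD_i$.

Put $\Phi=\bigotimes_i\boldsymbol\phi_i$, $\mathcal Z=\mathbb Ez\Phi$ and $\mathcal H=\mathbb Eh\Phi$, with expectations under $\mu_B$. Bessel's inequality gives
$$\|\mathcal Z\|_F\le1,\qquad\|\mathcal H\|_F\le1,\qquad\|\mathcal Z-\mathcal H\|_F\le\varepsilon.$$
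For each mode $i$, we first construct a matrix $\mathbf G_i$ such that w.h.p.
$$\|\mathbf G_i-\mathbf H^{(i)}\mathbf H^{(i)T}\|\le3\varepsilon.\tag{7}$$

*Paired design.* Write a pair as $(\xi,\mathbf w),(\xi',\mathbf w)$, where $\mathbf w$ collects the shared coordinates. Let $\mathbf G_i$ be the mean, over the $N_i$ pairs, of
$$z(\xi,\mathbf w)\,z(\xi',\mathbf w)\,\boldsymbol\phi_i(\xi)\boldsymbol\phi_i(\xi')^T.$$
Its expectation is $\mathbb E\mathbf c_z\mathbf c_z^T$, where $\mathbf c_z(\mathbf w)=\mathbb E_\xi z(\xi,\mathbf w)\boldsymbol\phi_i(\xi)$. With $\mathbf c_h$ defined in the same way, $\mathbb E\mathbf c_h\mathbf c_h^T=\mathbf H^{(i)}\mathbf H^{(i)T}$.

Bessel's inequality gives $\|\mathbf c_z\|,\|\mathbf c_h\|\le1$ and $\mathbb E\|\mathbf c_z-\mathbf c_h\|^2\le\varepsilon^2$. The two expectations therefore differ by at most $2\varepsilon$. Apply (T1) with $\sigma^2=D_i$ and $U=CD_i$. Since $D_i/N_i\le\ell m/N$, the sampling error is at most $\varepsilon$ by (6). This proves (7).

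*Independent design.* Put $\mathbf a=\boldsymbol\phi_i$, $\mathbf b=\bigotimes_{j\ne i}\boldsymbol\phi_j$, $J=D/D_i$ and $\mathbf Z=\mathbf Z^{(i)}$. Under $\mu_B$, the vectors $\mathbf a$ and $\mathbf b$ are independent and have identity second moment matrices. Let $\mathbf A$ and $\mathbf A'$ be the means of $z\mathbf a\mathbf b^T$ over the $N$ points from the first and second parts. Set $\mathbf G_i=\mathbf A\mathbf A'^T$.

By (T1), with $\sigma^2=D_i+J$ and $U=C\sqrt D$, and by (6), w.h.p.
$$\|\mathbf A\|\le C\log n\,\big(1+\sqrt{J/N}\big).\tag{8}$$
W.h.p. each cell of $\prod_{j\ne i}B_j$ receives at most $C(N/J+\log n)$ of the points defining $\mathbf A$. Values of $\mathbf b$ in different cells are orthogonal, so
$$\sup_{\mathbf x}\|\mathbf A\mathbf b(\mathbf x)\|\le C\log n\,\sqrt{D_i}\,(1+J/N).\tag{9}$$
Both bounds also hold with $\mathbf Z$ in place of $\mathbf A$. Indeed, $\|\mathbf Z\|\le1$, and $\|\mathbf Z\mathbf b(\mathbf x)\|\le C\sqrt{D_i}$ because each such cell has probability at most $C/J$.

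For a fixed $D_i\times J$ matrix $\mathbf W$, the matrix $\mathbf X=z(\mathbf W\mathbf b)\mathbf a^T$ satisfies
$$\mathbb E\mathbf X\mathbf X^T\preceq D_i\mathbf W\mathbf W^T,\qquad\mathbb E\mathbf X^T\mathbf X\preceq\|\mathbf W\|_F^2\mathbf I\preceq D_i\|\mathbf W\|^2\mathbf I.$$
Thus (T1) gives, w.h.p.,
$$\|\mathbf W(\mathbf A'-\mathbf Z)^T\|\le C\log n\left(\|\mathbf W\|\sqrt{\frac{D_i}N}+\frac{\sqrt{D_i}}N\sup_{\mathbf x}\|\mathbf W\mathbf b(\mathbf x)\|\right).\tag{10}$$
Now write
$$\mathbf G_i-\mathbf Z\mathbf Z^T=\mathbf A(\mathbf A'-\mathbf Z)^T+(\mathbf A-\mathbf Z)\mathbf Z^T.$$
Apply (10) to the first term with $\mathbf W=\mathbf A$, conditionally on $\mathbf A$. Apply it to the transpose of the second with $\mathbf W=\mathbf Z$ and with $\mathbf A$ in place of $\mathbf A'$. By (8), (9) and (6),
$$\|\mathbf G_i-\mathbf Z\mathbf Z^T\|\le C\log^2n\left(\sqrt{\frac{D_i}N}+\frac{\sqrt D}N+\frac{D_i}N+\frac D{N^2}\right)\le\varepsilon.$$
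Since $\|\mathbf Z\mathbf Z^T-\mathbf H^{(i)}\mathbf H^{(i)T}\|\le2\varepsilon$, (7) follows.

*Projection.* In either design, (7) implies $\sigma_{q+1}(\mathbf G_i)\le3\varepsilon$. The projector $\mathbf P_i$ from (T2) therefore satisfies $\|(\mathbf I-\mathbf P_i)\mathbf H^{(i)}\mathbf H^{(i)T}\|\le9\varepsilon$. As $\mathbf H^{(i)}$ has rank at most $q$, the projector $\mathbf P=\bigotimes_i\mathbf P_i$ satisfies
$$\|\mathcal H-\mathbf P\mathcal H\|_F^2\le\sum_i\|(\mathbf I-\mathbf P_i)\mathbf H^{(i)}\|_F^2\le9dq\varepsilon.$$

It remains to estimate $\mathbf P\mathcal Z$. In a product orthonormal basis of the range of $\mathbf P$, the vector $z\mathbf P\Phi$ has at most $(q+2)^d\le\Lambda$ coordinates, each with second moment at most $1$. Divide the $N$ points of the third part into $\lceil C\log n\rceil$ equal groups, and estimate each coordinate by the median of the group means. By the Chebyshev and Chernoff bounds, w.h.p. the result $\hat{\mathcal H}$ satisfies
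$$\|\hat{\mathcal H}-\mathbf P\mathcal Z\|_F\le C\sqrt{\Lambda\log n/N}\le\varepsilon.$$
Set $\hat h=\langle\hat{\mathcal H},\Phi\rangle$. Its squared error is at most $(2\varepsilon+3\sqrt{dq\varepsilon})^2\le25dq\varepsilon\le\Lambda\varepsilon$.

Each $\mathbf G_i$ is a matrix with $O(N)$ nonzero entries, or a product of two such matrices that is never formed explicitly. The function $\hat h$ is stored in Tucker form. This gives the stated running time. $\square$

### Part 4. Recursion over Boxes

A *node* is a tuple $(B,\hat g,t,q)$ with $\hat g\in V(B)$. It is *valid* if $g-\hat g$ has F-rank at most $q$ on $B$ and
$$\mu_B\{|g-\hat g|>t\}\le\delta.$$
An *initial* node $(B,0,1,2r)$ is always valid. Start from the initial node on $[0,1]^d$, and process each node as follows.

1. If $t<\eta/\varepsilon$ or $\mu(B)<v_0$, output $\hat g$ on $B$. Such a node is a leaf.
2. Otherwise take a fresh batch. Let $z$ be $(y-\hat g)/(\Lambda t)$ clipped to $[-1,1]$. Compute $\hat h$ by Lemma 3, and put $\hat g'=\hat g+\Lambda t\hat h$.
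3. Among the $N$ points from the fourth part, flag those with $|y-\hat g'|>3t/(4\Lambda)$. Form a hypergraph with one vertex of weight $1/k_i$ for each interval of each $B_i$. Each flagged point gives an edge consisting of its $d$ intervals. Find a cover by (T3), and abort if its weight exceeds $1/\Lambda$. Delete the intervals of the cover to obtain a sub-box $B'$.
4. Continue with $(B',\hat g',t/\Lambda,4q)$. Also create an initial node on each nonempty box
$$B_1'\times\cdots\times B_{i-1}'\times(B_i\setminus B_i')\times B_{i+1}\times\cdots\times B_d,\qquad i\in[d].$$
These boxes partition $B\setminus B'$, and each has measure at most $\mu(B)/\Lambda$.

*Size of the recursion.* Since $\eta\ge n^{-\alpha}$, a chain of continuations has length at most $L=\lceil C(\log n)^{1/3}\rceil$. Each chain creates at most $dL$ initial nodes. Since $v_0\ge1/n$, there are at most $L$ generations of initial nodes. The total number of nodes is therefore at most $(2dL)^{L+2}\le\Lambda$, so the batches suffice.

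All rank bounds are at most $2r\cdot4^L$, which proves (5). The running time is $\Lambda^Cn$. The output can be evaluated in time $\Lambda^C$ by descending the tree.

*Validity is preserved.* Condition on the past, and consider a valid node that is not a leaf. Then $\eta\le\varepsilon t$. Put $R=g-\hat g$. Lemma 2, with $\gamma=\varepsilon^2/\Lambda$, gives a sub-box $B^*$ of loss at most $\varepsilon^2/\Lambda$ on which $|R|\le\Lambda t/2$.

The function $h=R\mathbf 1_{B^*}/(\Lambda t)$ belongs to $V(B)$, is bounded by $1$, and has F-rank at most $q$. No clipping occurs on $B^*$, so
$$\|z-h\|_{L_2(\mu_B)}^2\le(\varepsilon/\Lambda)^2+\varepsilon^2/\Lambda\le\varepsilon^2.$$
Thus Lemma 3 applies. The algorithm does not need to know $B^*$.

The new residual $R'=g-\hat g'$ has F-rank at most $2q+2\le4q$, and equals $\Lambda t(h-\hat h)$ on $B^*$. By Lemma 3 and Chebyshev's inequality, w.h.p.
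$$\mu_B\{|R'|>t/\Lambda^2\}\le\varepsilon^2/\Lambda+\Lambda^7\varepsilon\le\Lambda^{-3d}.$$
A second use of Lemma 2 gives a sub-box of loss at most $\Lambda^{-2}$ on which $|R'|\le t/(2\Lambda)$. Since $\eta\le t/(4\Lambda)$, that sub-box contains no flagged point. The hypergraph therefore has a cover of weight at most $\Lambda^{-2}$. The computed cover has weight at most $d\Lambda^{-2}\le1/\Lambda$, so the algorithm does not abort.

Let $E=\{\mathbf x\in B:|R'(\mathbf x)|>t/\Lambda\}$. This set is independent of the fourth part. Every test point in $E$ is flagged, so $E\cap B'$ contains no test point. There are at most $2^{dm}$ sub-boxes $B''$, and the test points miss $E\cap B''$ with probability at most $e^{-N\mu_B(E\cap B'')}$. A union bound shows that w.h.p.
$$\mu_B(E\cap B')\le\frac{dm+C\log n}{N}\le\frac{\Lambda m}{2N}.$$
Since $\mu_B(B')\ge1/2$, (6) and the definition of $N$ give
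$$\mu_{B'}(E)\le\delta,\qquad\mu(E\cap B')\le\Lambda^3m/n\le v_0.\tag{11}$$
The continuation is thus valid. By a union bound over the nodes, w.h.p. all nodes are valid and (11) holds at every continuation.

*Conclusion.* The leaves partition $[0,1]^d$. On a leaf with $t<\eta/\varepsilon$, the error exceeds $\eta/\varepsilon$ only on a set of measure at most $v_0$. This follows from (11), or from $\|g\|_\infty\le1$ if the leaf is initial. Every other leaf has measure less than $v_0$. Hence the combined output satisfies
$$\mu\{|\hat g-g|>\eta/\varepsilon\}\le\Lambda v_0.$$
Since $1/\varepsilon\le\Gamma$ and $\Lambda v_0\le\Gamma v(m)$, the proposition follows. $\square$

## 7 Proof of Theorem 2

### Part 1. Estimates at All Resolutions

Let $m_*=n$ for the paired design and $m_*=n^{2/d}$ for the independent design. Put $m_j=2^j\lceil n^{1/d}\rceil$, and let $j_*=O(\log n)$ be the last index with $m_j\le m_*$.

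Let $f^\circ$ have F-rank at most $r$ and $\|f-f^\circ\|_\infty\le\eta$. By (F1), the function $I_{m_j}f^\circ$ has F-rank at most $r$, is bounded by $C$, and is within $C(m_j^{-\alpha}+\eta)$ of both $f$ and $y$. Divide by this constant and apply Proposition 1 at each scale, reusing the data. W.h.p. we obtain functions $\hat g_j$, $1\le j\le j_*$, such that
$$\mu(E_j)\le\min\{1,\Gamma v(m_j)\},\qquad E_j=\{|\hat g_j-f|>\tau_j\},\qquad\tau_j=\Gamma(m_j^{-\alpha}+\eta).$$

Next divide $[0,1]^d$ into equal cubes whose side is a sufficiently large constant multiple of $(\log n/n)^{1/d}$, up to rounding. W.h.p. each of their $K^d$ subcubes contains a base point. The local fits in (F2) give, in linear time, a function $f_0$ with $\|f_0-f\|_\infty\le\tau_0$.

### Part 2. Combination of the Resolutions

For $j=1,\dots,j_*$, let $f_j(\mathbf x)$ be $\hat g_j(\mathbf x)$ clipped to the interval
$$[f_{j-1}(\mathbf x)-\tau_{j-1},\ f_{j-1}(\mathbf x)+\tau_{j-1}].$$
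The output is $\hat f=f_{j_*}$.

If $\mathbf x\notin E_1\cup\cdots\cup E_k$, then $|f_k(\mathbf x)-f(\mathbf x)|\le\tau_k$. This follows by induction: the clipping interval contains $f(\mathbf x)$, so clipping does not increase the error. Each later step changes the value by at most $\tau_k$. Considering the first $E_j$ that contains $\mathbf x$, if there is one, gives
$$|\hat f-f|\le(j_*+1)\Big(\tau_{j_*}+\sum_{j=1}^{j_*}\tau_{j-1}\mathbf 1_{E_j}\Big).$$
After enlarging the constant in $\Gamma$, we obtain for all $p$ at once
$$\|\hat f-f\|_p\le\Gamma\Big(\eta+m_*^{-\alpha}+\max_{n^{1/d}\le m\le m_*}m^{-\alpha}v(m)^{1/p}\Big).$$

The logarithm of $m^{-\alpha}v(m)^{1/p}$ is convex in $\log m$, so the maximum is attained at an endpoint. In both designs, $v(n^{1/d})\le2n^{-(d-1)/d}$ and $v(m_*)\le2$. Enlarging $\Gamma$ once more,
$$\|\hat f-f\|_p\le\Gamma\Big(\eta+m_*^{-\alpha}+n^{-(\alpha+(d-1)/p)/d}\Big).$$
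Taking $m_*=n$ gives (i), and taking $m_*=n^{2/d}$ gives (ii). There are $O(\log n)$ scales, so the running and evaluation times follow from Proposition 1. $\square$
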